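# The Disclosure Cost of Accountable Continuous Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Hartline, Shan, and Vijayaraghavan (2024) propose to make electronic discovery accountable by spot-checking the defendant's labels in each of the $T$ batches of $N$ documents selected by continuous active learning (CAL). In experiments this discloses up to 75% fewer non-responsive documents than revealing every batch, but their guarantees cover only one batch at a time. We study the worst-case cost of a guarantee for the whole review. For large $N$, both of their protocols can lose almost all recall on a linearly separable instance in the plane. No other protocol keeps their savings in the worst case: matching the recall of exact CAL with probability $1-\delta$ requires $(1-\delta-o(1))NT$ non-responsive disclosures as $N,T\to\infty$, even on separable instances in $\mathbb R^3$. Savings are possible against a weaker benchmark, the recall that CAL guarantees when its $\lambda$-regularized SVM is solved to accuracy $\varepsilon$. We determine the optimal disclosure for this benchmark up to a constant factor, in unrestricted dimension, when $\lambda\le1$, $\varepsilon/\lambda$ is below an absolute constant, and $T$ is above one.

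## 1 Introduction

In electronic discovery (e-discovery), a defendant (Alice) must give a plaintiff (Bob) the documents that are responsive to his request. Large collections are commonly searched with the continuous active learning (CAL) method of Cormack and Grossman (2014). Alice labels a batch of $N$ documents, a support vector machine (SVM) is trained on all labels so far, and the $N$ unreviewed documents with the highest scores form the next batch. The review ends after $T$ batches.

Bob has no reason to trust Alice's labels. The protocol Reveal_All removes the need for trust by showing him all $NT$ reviewed documents, many of which are non-responsive. Dong, Hartline, Shan, and Vijayaraghavan (2024), henceforth DHSV, instead let a trusted third party (Trent) disclose a sample of each batch. With a truthful Alice, their experiments show at most 10% less recall and up to 75% less non-responsive disclosure than Reveal_All. They prove guarantees for a single batch, and they point out that they have none for the combination with CAL.

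The combination raises a new problem. A responsive document that Alice hides becomes a negative training example, and it can steer CAL away from many other responsive documents. Those documents never enter a batch, so she never has to lie about them. We ask how much disclosure it takes to prevent this, and we prove three results.

1. **The per-batch guarantees do not compose (Theorem 3.1).** On a linearly separable instance in the plane, CAL has recall $1$. Both protocols of DHSV can have recall below $1/N$ there, with probability tending to $1$ as $N$ grows. One protocol fails after a single false label. The other fails with a truthful Alice.

2. **A tight bound for the whole review (Theorems 4.1 and 4.2).** Take as the benchmark the number of responsive documents that CAL is sure to find when each $\lambda$-regularized SVM is solved to accuracy $\varepsilon$. Suppose Bob must fall short of it by fewer than $k$ documents with probability $1-\delta$. The optimal worst-case non-responsive disclosure is then
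$$\Theta\left(\sum_{t=1}^T\min\left\{N,\ \ln\frac1\delta\cdot\Big(\frac1{t\sqrt{\varepsilon\lambda}}+\frac Nk\Big)\right\}\right).\tag{1}$$
The upper bound holds for all parameters. The lower bound uses high-dimensional instances and assumes $\lambda\le1$, $\varepsilon\le c_0\lambda$, $T\ge2^{10}$, $k\le NT/4$, and $\delta\le1/2$, where $c_0>0$ is an absolute constant. It applies to every protocol, whether or not the protocol runs CAL.

3. **Reveal_All is nearly optimal for exact CAL (Theorem 5.1).** For $\varepsilon=0$, $N\ge4$, and $k\le N+1$, the optimum lies between $(1-\delta)((N-1)(T-1)-3)$ and $(1-\delta)NT$. The lower bound holds on separable instances in $\mathbb R^3$. At the parameters of the DHSV experiments, no protocol can guarantee a saving of even 5%.

For $k=\lfloor NT/4\rfloor$ and $Q=\ln(1/\delta)/\sqrt{\varepsilon\lambda}$, bound (1) has three regimes.

| Regime | Optimal disclosure |
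|---|---|
| $Q\le N$ | $\Theta(Q\ln T)$ |
| $N\le Q\le NT$ | $\Theta(Q\ln(eNT/Q))$ |
| $Q\ge NT$ | $\Theta(NT)$ |

**Related Work.** Dong, Hartline, and Vijayaraghavan (2022) introduced the multi-party model and found the minimum disclosure needed for full recall on separable data. Bhandari and Shan (2025) bound disclosure for general classifier families by a leave-one-out dimension. DHSV give an $\Omega(\log N)$ lower bound for one batch. These works measure a protocol against a fixed classifier, whereas our benchmark is an adaptive search. A lower bound must therefore show that the search would really have found the hidden documents, which is the main step in our proofs.

Gouleakis, Tzamos, and Zampetakis (2018) certify functions of a fixed data set by checking a few records. Our Lemma 2.2 is the indistinguishability argument used there and by Dong et al. (2022). The term involving $k$ in (1) is the familiar cost of a sampling audit; see Anthony and Salehzadeh Nobari (2026) for such a lower bound in high-recall retrieval. From DHSV we borrow harmonic sampling rates and doubling buckets, and we apply them to time instead of rank. Lemma A.1 is a version of the stability argument of Bousquet and Elisseeff (2002).

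Attacks on SVM labels (Biggio et al., 2011) and on active learning (Miller et al., 2014) are well known. Guha, Henderson, and Zambrano (2022) discuss such vulnerabilities in legal discovery. We know of no earlier bound on the disclosure needed to prevent them in CAL.

## 2 Model

**Multi-party Protocol Model.** An instance $(X,f)$ consists of a list $X$ of at least $NT$ documents embedded in the unit ball of $\mathbb R^d$, with true labels $f:X\to\{-1,+1\}$. Different documents may share an embedding. The $n^+$ documents with label $+1$ are *responsive*.

Trent knows $X$. Alice knows $f$ and may send any messages at any time. Trent may disclose any document to Bob. Its true label then becomes known, since the court settles disputes. Trent has no other access to $f$.

The outcome is the set $B$ of disclosed documents. Its *recall* is the fraction of responsive documents that lie in $B$. Its *non-responsive disclosure* is the number of non-responsive documents in $B$. A protocol prescribes a truthful strategy for Alice. As in DHSV, recall must be guaranteed against every strategy, and disclosure is measured under the truthful one.

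**The CAL Method.** The first $N$ documents of $X$ form the seed batch $S_1$. For a set $S$ of $m$ documents with labels $y$, the SVM is the minimizer $w^*$ of
$$F_{S,y}(w)=\frac\lambda2\|w\|^2+\frac1m\sum_{x\in S}\max\{0,\,1-y(x)\,w\cdot x\},\tag{2}$$
where $\lambda>0$. At step $t<T$, CAL trains a vector $w_t$ on $S_t$. It forms $S_{t+1}$ by adding the $N$ unreviewed documents with the highest scores $w_t\cdot x$, breaking ties by position in $X$. We use two facts about (2).

- **(F1)** By strong convexity, $F_{S,y}(w)\ge F_{S,y}(w^*)+\frac\lambda2\|w-w^*\|^2$.
- **(F2)** Replacing the losses of some documents by $1-y(x)\,w\cdot x$ gives a lower bound on $F_{S,y}$. If those documents have scores in $[-1,1]$ at the minimizer of this lower bound, the two functions agree there, so that minimizer is $w^*$.

By (F2), if all documents have norm at most $\sqrt\lambda$, then $w^*=\frac1{\lambda m}\sum_{x\in S}y(x)x$. So for any $\lambda$, scaling an instance down makes CAL rank documents by the vector $\sum y(x)x$. We call this the *sum rule*.

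DHSV do not fix an SVM formulation. We therefore prove Theorems 3.1 and 5.1 also for the *hard-margin SVM with intercept*, which minimizes $\|w\|$ subject to $y(x)(w\cdot x+b)\ge1$ on $S$. The instances for these two theorems are described before scaling.

**Accountability.** Numerical solvers minimize (2) only approximately, and our benchmark allows for this. A run of CAL is *$\varepsilon$-accurate* if $F_{S_t,f}(w_t)\le\min_wF_{S_t,f}(w)+\varepsilon$ for every $t<T$. This condition refers to the true labels. Let $Y_\varepsilon(X,f)$ be the smallest number of responsive documents in $S_T$ over all $\varepsilon$-accurate runs. Thus $Y_0/n^+$ is the recall of Reveal_All with an exact solver, and $Y_\varepsilon$ is non-increasing in $\varepsilon$.

**Definition 2.1.** A protocol is *$(\varepsilon,k,\delta)$-accountable* if, on every instance and against every strategy of Alice, $B$ contains at least $Y_\varepsilon(X,f)-(k-1)$ responsive documents with probability at least $1-\delta$.

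Throughout, $k\ge1$ is an integer and $L=\ln(1/\delta)$. For a set $H$ of non-responsive documents of $(X,f)$, let $f^H$ be the labeling obtained by making $H$ responsive.

**Lemma 2.2.** *Suppose that on $(X,f^H)$, against every strategy, a protocol discloses a document of $H$ with probability at least $1-\delta$. Then it does so on $(X,f)$ with a truthful Alice.*

*Proof.* On $(X,f^H)$, let Alice play her truthful strategy for $f$. With the same random coins, the two executions coincide up to the first disclosure of a document of $H$. ∎

## 3 An Example

DHSV combine CAL with two verification subroutines. In Protocol_Label (their Algorithm 2), Alice reports the labels of each batch. In Protocol_Classifier (their Algorithm 3), she reports a threshold on the scores, and the truthful report is an optimal threshold.

We need one property of these subroutines. Suppose that Alice's report makes the whole batch negative, and that the $i-1$ highest-scoring documents are non-responsive. Then the $i$-th document is sampled with probability $\min\{1,2L/i\}$ in Protocol_Label and $\min\{1,2\ln(N/\delta)/i\}$ in Protocol_Classifier. Undisclosed documents of the batch enter the training set as negatives. We assume that the seed labels are recorded correctly.

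**Theorem 3.1.** *Let $N,T\ge3$. Let CAL use the exact minimizer of (2) for any $\lambda>0$, or the hard-margin SVM with intercept. There is a linearly separable instance in $\mathbb R^2$ with fewer than $2NT$ documents on which Reveal_All has recall $1$ and the following hold.*

1. *(Label report) With one false label, Alice makes the recall of Protocol_Label equal to $1/((T-2)N+2)$ with probability at least $1-2L/N$.*
2. *(Classifier report) With a truthful Alice, Protocol_Classifier has this same recall with probability at least $1-2\ln(N/\delta)/N$.*

*Proof.* Take $a=2$ for the hard-margin SVM and $a=2\sqrt N$ for the sum rule.

- The responsive documents are $(0,1)$, a *gateway* $x=(a,-2)$, and a *cluster* of $(T-2)N$ documents at $2x$.
- The non-responsive documents are $2N-2$ distinct points $(0,-s)$ with $1\le s<2$, including $(0,-1)$, and $(T-2)N$ *fillers* at $(0,-3)$.

The vector $(3/a,1)$ separates the instance. The seed consists of $(0,1)$, $(0,-1)$, and $N-2$ more of the points $(0,-s)$.

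First suppose that $(0,1)$ is the only positive training example. In the hard-margin SVM the seed forces $w_2\ge1+|b|$, so the solution is $w=(0,1)$, $b=0$. Under the sum rule $w_2>0$ and $w_1\le0$, with $w_1=0$ after the seed. In both cases the second batch consists of the remaining points $(0,-s)$, followed by $x$ in last place. If $x$ is recorded as negative, all later batches consist of fillers, and Bob receives only one responsive document.

Now suppose that all labels are recorded correctly. Once $x$ is reviewed, the hard-margin constraints give $aw_1\ge1-b+2w_2\ge3$, so $w=(3/a,1)$. The sum rule gives $w_1\ge a$ and $w_2\le4N$ as long as no filler has been reviewed. In both cases the cluster outscores the fillers by $2aw_1-w_2>0$. So the last $T-2$ batches form the cluster, and Reveal_All has recall $1$.

In Protocol_Label, Alice reports $x$ as negative. In Protocol_Classifier, the optimal threshold for the second batch makes every document negative: this has one error, while every other split has at least two. In both protocols $x$ is the $N$-th document of its batch, which gives the stated probabilities. ∎

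For the hard-margin SVM, the margin of this instance is a constant fraction of its diameter.

The lie is also profitable. DHSV model Alice's loss as her non-responsive disclosure minus $c$ times the number of responsive documents withheld. Fix $c>0$, $T$, and $\delta$, and let $N$ grow. After the seed, lying leads to $O(\ln N)$ expected non-responsive disclosures and withholds $(1-o(1))(T-2)N$ responsive documents in expectation. Truthful reporting withholds none, so it is strictly worse for her.

## 4 Theoretical Guarantees

We now give an accountable protocol and show that its worst-case disclosure is optimal up to a constant factor. Let $\Phi$ denote the sum in (1), with $\Phi=NT$ when $\varepsilon=0$. Omitted proofs are in Appendix A.

### 4.1 Verify the Whole Review

**Theorem 4.1.** *For all $\lambda>0$, $\varepsilon\ge0$, $k\ge1$, and $\delta\in(0,1)$, Algorithm 1 satisfies the following on every instance, in every dimension.*

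1. *(Recall) It is $(\varepsilon,k,\delta)$-accountable.*
2. *(Non-responsive disclosure) If Alice reports the true labels, the expected non-responsive disclosure is at most $\min\{\sqrt2\,\Phi,\ (1-\delta)NT\}$.*

One label has less influence on the SVM as the training set grows. The protocol therefore samples early batches more heavily, and it samples uniformly within each batch.

> **Algorithm 1: Verification of the whole review**
>
> For $t=1,\dots,T$, starting with the seed batch:
>
> 1. Alice reports the labels of batch $t$.
> 2. Set $h_t=\min\{k,\ 1+\lfloor tN\sqrt{\varepsilon\lambda/2}\rfloor\}$. Trent discloses every document reported positive. He discloses each other document of the batch independently with probability $1-\delta^{1/h_t}$.
> 3. If a document reported negative has been found responsive, now or earlier, Trent discloses all of $S_t$.
> 4. If $t<T$, Trent minimizes (2) on $S_t$, using the true labels of disclosed documents and $-1$ for the rest. He uses the minimizer to select the next batch.

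With probability $1-\delta$, whatever Alice does, the resulting run is one that true labels and an $\varepsilon$-accurate solver could have produced.

### 4.2 Lower Bound

**Theorem 4.2.** *There are absolute constants $c_0,c_1>0$ such that the following holds. Let $N\ge1$, $T\ge2^{10}$, $0<\lambda\le1$, $0\le\varepsilon\le c_0\lambda$, $1\le k\le NT/4$, and $0<\delta\le1/2$. For every $(\varepsilon,k,\delta)$-accountable protocol there is an instance, in some dimension, on which its expected non-responsive disclosure with a truthful Alice is at least $c_1\Phi$.*

We build a chain of topics that every $\varepsilon$-accurate run follows, in stages of doubling length. Most stages contain many small groups of gateways. If any one group is mostly responsive, every such run leaves the chain for a large cluster attached to that group. The protocol must therefore examine every group or its cluster.

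The first lemma gives the cost of one such examination. Let $W$ be the union of at most two disjoint lists of documents, and let $\Delta\ge0$. Given $H\subseteq W$, assign $+1$ to members of $H$ and $-1$ to the rest. Call $H$ *$\Delta$-dense* if, for every $r$, each length-$r$ prefix of a list has sum at least $r/4-\Delta$. Such a prefix contains at least $5r/8-\Delta/2$ members of $H$.

**Lemma 4.3.** *Let $\delta\le1/2$. If a random set $B$ meets each $\Delta$-dense subset of $W$ with probability at least $1-\delta$, then $\mathbf E|B\cap W|\ge\frac1{10}\min\{1+\Delta,L\}$.*

**The construction.** Assume $\varepsilon>0$, and set
$$\eta=\sqrt{2\varepsilon/\lambda},\qquad\sigma=\lambda\eta=\sqrt{2\varepsilon\lambda},\qquad D=2^{12}.$$
Choose $c_0$ so that $\sigma\le\eta\le1/(32D^2)$. Let $J\ge5$ be the largest integer with $2^J\le T/32$. All vectors $a_j$ and $e_G$ below are orthonormal. Put
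$$n_j=2^jN,\qquad b_j=\sqrt{32\sigma}\,(a_j+a_{j+1}),\qquad g_j=\lceil D^2\sigma n_j\rceil,\qquad\gamma_j=\frac{D\sigma n_j}{g_j}\le\frac1D.$$

There are *stages* $j=0,\dots,J+1$. Stage $j$ has $n_j$ documents, and stage $0$ is the seed.

- For $5\le j\le J$, stage $j$ contains $r_j=\lfloor n_j/(16g_j)\rfloor$ *groups*. A group $G$ consists of $g_j$ *gateways* at $b_j+\gamma_je_G$.
- All other documents of stage $j$ are *guides* at $b_j$.
- Outside the stages, each group $G$ has a *cluster* $C_G$ of $NT$ documents at $e_G$.

All documents lie in the unit ball, and gateways make up at most $1/16$ of each stage. For $5\le j\le J$ we have $g_j\le n_j/32+1\le n_j/16$, and hence
$$r_j\ge\frac{n_j}{32g_j}\ge\frac{n_j}{32D^2(1+\sigma n_j)}.\tag{3}$$
Under the labeling $f$, exactly the guides are responsive. There are at most $2^{J+2}N\le NT/8$ of them. We regard $G$ and $C_G$ as two lists, each ordered as in $X$.

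**Lemma 4.4.** *Let $G$ be a group in stage $\ell$, and let $H\subseteq G\cup C_G$ be $\sigma n_\ell$-dense. Then $Y_\varepsilon(X,f^H)>NT/2$.*

*Proof of Theorem 4.2.* We may assume $\varepsilon>0$. Indeed, a protocol that is accountable for $\varepsilon=0$ is accountable for every $\varepsilon>0$, and $\Phi=NT$ when $\varepsilon$ is small enough.

Take $G$ and $H$ as in Lemma 4.4. On $(X,f^H)$, an accountable protocol discloses more than $NT/4$ responsive documents with probability at least $1-\delta$. This exceeds the number of guides, so one of them lies in $H$.

Now run the protocol on $(X,f)$ with a truthful Alice. The sets $G\cup C_G$ are disjoint and non-responsive. By Lemmas 2.2 and 4.3, the expected non-responsive disclosure is at least
$$\sum_{j=5}^J\frac{r_j}{10}\min\{1+\sigma n_j,L\}=\Omega\Big(\sum_{j=5}^Jq_j\Big),\qquad\text{where } q_j=\min\{n_j,L/\sigma\}.$$
Here we used (3) and $L\ge\ln2$. Since $q_j\le q_{j+1}\le2q_j$ and $T<2^{J+6}$,
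$$68\sum_{j=5}^Jq_j\ \ge\ \sum_{j=0}^{J+5}q_j\ \ge\ \sum_{t=1}^T\min\Big\{N,\frac L{\sigma t}\Big\}.\tag{4}$$

For the term involving $k$, take a second instance with exactly $NT$ documents, all non-responsive. Every run reviews every document, so $Y_\varepsilon=n^+$ for every labeling. Form at least $NT/(4k)$ disjoint lists of $2k$ documents each. A $(k/2)$-dense subset $H$ of one list has at least $k$ members. So when $H$ is responsive, the protocol must disclose a member with probability at least $1-\delta$. Lemmas 2.2 and 4.3 give expected non-responsive disclosure at least
$$\frac{NT}{40k}\min\{k/2,L\}=\Omega\big(T\min\{N,LN/k\}\big).\tag{5}$$
The larger of the bounds (4) and (5) is $\Omega(\Phi)$. ∎

## 5 Can Any Protocol Beat Reveal_All?

Theorem 4.2 needs high dimension and loses a large constant factor. For exact CAL we can avoid both.

**Theorem 5.1.** *Let $N\ge4$ and $T\ge2$. Let CAL use the exact minimizer of (2) for any $\lambda>0$, or the hard-margin SVM with intercept. There are documents $X$ in $\mathbb R^3$ and a family of linearly separable labelings, with a distinguished member $f$, such that the following hold.*

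1. *(Recall) Reveal_All has recall $1$ on every labeling in the family.*
2. *(Non-responsive disclosure) Suppose a protocol has recall above $1/(N+2)$ with probability at least $1-\delta$, on every labeling in the family and against every strategy. Then on $(X,f)$ with a truthful Alice, its expected non-responsive disclosure is at least*
$$(1-\delta)\big((N-1)(T-1)-3\big).$$

*Proof.* Let $M=NT-2$ and $a=\sqrt{NT}$. Consider the cone generated by the vectors $c(\theta)=(a\cos\theta,\ a\sin\theta,\ -1)$.

The seed contains $x^+=(0,0,\tau)$ and $x^-=-x^+$, where $\tau\in(0,1]$ is chosen below. There are $M$ gateways $x_1,\dots,x_M$, assigned in order to $T$ blocks. The first block has $N-2$ gateways and completes the seed. Each other block has $N$. A gateway in block $t$ is $x_i=(1+\frac t{T+1})\,c(\theta_i)$. It has a cluster $C_i$ of $N$ documents at $2c(\theta_i)$.

All angles are distinct. For the sum rule, let the angles of each block form a regular polygon, or an antipodal pair if the block has size two. For the hard-margin SVM, let $\theta_i=2\pi i/M$.

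Under $f$, only $x^+$ is responsive. Call $i$ *pivotal* if $i\ne1$, $x_i$ is not last in its block, and its block is not block $T$. There are $(N-1)(T-1)-3$ pivotal indices. The family consists of $f$ and the labelings $f^{H_i}$, where $i$ is pivotal and $H_i=\{x_i\}\cup C_i$.

*Separability.* The vector $(0,0,1)$ separates $f$. For $\kappa<1$ close enough to $1$, the vector $(a^{-1}\cos\theta_i,\ a^{-1}\sin\theta_i,\ \kappa)$ separates $f^{H_i}$, because its inner product with $c(\theta)$ is $\cos(\theta-\theta_i)-\kappa$. For each labeling $y$ in the family, scale its separator $v$ so that $y(x)\,v\cdot x\ge2$ on all gateways and clusters. Then choose $\tau$ so that $\|v\|<1/\tau$ for all these separators.

*The hard-margin intercept is zero.* Let $(w,b)$ be the solution on a correctly labeled set that contains the seed. The constraints for $x^\pm$ give $w\cdot x^+\ge1+|b|$, so $\|w\|\ge1/\tau>\|v\|$. Every other training document has $y(x)\,w\cdot x\ge1-|b|$. Hence $(w+|b|v)/(1+|b|)$ is feasible with intercept $0$. If $b\neq0$, this vector is shorter than $w$, a contradiction.

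*The run on $f$.* After any number of whole blocks, the hard-margin SVM is $(0,0,1/\tau)$. The sum rule gives $(0,0,V)$ with $0<V\le2NT$. In either case, batch $t$ is block $t$.

*The run on $f^{H_i}$.* The batches are the same until $x_i$ has been reviewed. At least one more batch follows, and we claim that it is $C_i$.

For the sum rule, the new vector is $w=(0,0,V)+2x_i$. The function $w\cdot c(\theta)$ has its unique maximum at $\theta_i$, and this maximum is at least $2(a^2+1)-V>0$. Every other unreviewed document has the form $r\,c(\theta_j)$ with $j\ne i$ and $0<r\le2$. So $C_i$ has the highest score.

For the hard-margin SVM, the set $\{\theta:w\cdot c(\theta)>0\}$ is an arc that contains $\theta_i$. It excludes $\theta_{i-1}$ and $\theta_{i+1}$, since these gateways have been reviewed and are negative. So the documents of $C_i$ are the only unreviewed ones with positive score. This proves the claim and part 1.

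Under $f^{H_i}$ there are $N+2$ responsive documents, so recall above $1/(N+2)$ requires disclosing a member of $H_i$. By Lemma 2.2, the truthful execution on $(X,f)$ meets each $H_i$ with probability at least $1-\delta$. These sets are disjoint and non-responsive under $f$, which proves part 2. ∎

The same argument applies to every $(0,k,\delta)$-accountable protocol with $k\le N+1$, since such a protocol must deliver at least two responsive documents under $f^{H_i}$. Together with Theorem 4.1, this shows that the optimal disclosure is $(1-\delta-o(1))NT$ as $N,T\to\infty$.

DHSV run their experiments with $N=1000$, $T=30$, and $\delta=0.01$. At these values Theorem 5.1 forces more than $28{,}678$ non-responsive disclosures in expectation, while Reveal_All makes $29{,}999$.

## 6 Conclusion

The savings that DHSV observe cannot be turned into a worst-case guarantee relative to exact CAL, by their protocols or by any other. This does not contradict their single-batch theorems or their experiments. A guarantee with lower disclosure needs assumptions on the data or a weaker benchmark. For the benchmark of $\varepsilon$-accurate runs, Theorems 4.1 and 4.2 give the cost up to a constant factor in the stated range.

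Two questions remain open. We do not have a matching lower bound when $\varepsilon$ is large compared with $\lambda$. Also, Algorithm 1, like Protocol_Label, treats any detected false negative as misconduct. We do not know whether the same disclosure suffices when a truthful Alice makes occasional mistakes.

## A Omitted Proofs

We use Ville's inequality: if $(Z_t)$ is a nonnegative supermartingale with $Z_0=1$, then $\Pr[\max_tZ_t\ge z]\le1/z$ for every $z>0$.

### A.1 Proofs in Section 4.1

**Lemma A.1.** *Let $|S|=m$, and let $y$ differ from $f$ on at most $h$ documents of $S$. Then the minimizer $w'$ of $F_{S,y}$ satisfies $F_{S,f}(w')\le\min_wF_{S,f}(w)+2h^2/(\lambda m^2)$.*

*Proof.* Each loss term is $1$-Lipschitz in $w$, so $F_{S,f}-F_{S,y}$ is $(2h/m)$-Lipschitz. For any $w$ at distance $r$ from $w'$, (F1) gives
$$F_{S,f}(w')-F_{S,f}(w)\le-\frac\lambda2r^2+\frac{2h}mr\le\frac{2h^2}{\lambda m^2}.\qquad∎$$

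*Proof of Theorem 4.1.* Let $v_t$ be the number of responsive documents in batch $t$ that Alice reports as negative. It may depend on the entire history. Let $E_t$ be the event that no such document from the first $t$ batches is sampled.

Given the history and her report, the sample of batch $t$ misses all $v_t$ of them with probability $\delta^{v_t/h_t}$. Hence
$$Z_t=\mathbf 1[E_t]\prod_{s\le t}\delta^{-v_s/h_s}$$
is a martingale with $Z_0=1$. The sequence $h_t$ is non-decreasing. So if $E_t$ holds and $v_1+\dots+v_t\ge h_t$, then $Z_t\ge1/\delta$. By Ville's inequality, the probability that this happens for some $t$ is at most $\delta$.

Suppose that it never happens. If $E_t$ fails, Step 3 corrects every label in $S_t$. If $E_t$ holds, at most $h_t-1$ responsive documents of $S_t$ are undisclosed, and only they have wrong training labels. Since $h_t-1\le tN\sqrt{\varepsilon\lambda/2}$, Lemma A.1 shows that the run is $\varepsilon$-accurate. So $S_T$ contains at least $Y_\varepsilon$ responsive documents, and at most $h_T-1\le k-1$ of them are undisclosed. This proves part 1.

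A truthful Alice never triggers Step 3. Her expected non-responsive disclosure is therefore at most $N\sum_t(1-\delta^{1/h_t})$. Part 2 follows from
$$1-\delta^{1/h_t}\le\min\Big\{1-\delta,\frac L{h_t}\Big\}\qquad\text{and}\qquad\frac1{h_t}\le\frac1k+\frac{\sqrt2}{tN\sqrt{\varepsilon\lambda}}.\qquad∎$$

### A.2 Proofs in Section 4.2

*Proof of Lemma 4.3.* Let $\mu=\mathbf E|B\cap W|$. The set $W$ is itself $\Delta$-dense, so $\mu\ge1/2$.

Now put each document of $W$ into $H$ with probability $3/4$, independently of the others and of $B$. Let $y_1,y_2,\ldots\in\{\pm1\}$ be the resulting signs along one list. Since $\frac34e^{-3/8}+\frac14e^{5/8}<1$, the process $\exp\big(-\frac12\sum_{i\le r}(y_i-\frac14)\big)$ is a supermartingale. By Ville's inequality for each list, $H$ fails to be $\Delta$-dense with probability at most $2e^{-\Delta/2}$. By Jensen's inequality,
$$4^{-\mu}\le\mathbf E\,4^{-|B\cap W|}=\Pr[B\cap H=\varnothing]\le\delta+2e^{-\Delta/2}\le3e^{-\min\{L,\Delta/2\}}.$$
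Thus $\min\{L,\Delta/2\}\le\mu\ln4+\ln3\le4\mu$. It follows that $\min\{1+\Delta,L\}\le1+8\mu\le10\mu$. ∎

*Proof of Lemma 4.4.* Write $n=n_\ell$, and fix an $\varepsilon$-accurate run on $(X,f^H)$. Call a reviewed set $S$ *orderly with frontier $j$*, where $1\le j\le\ell+1$, if it consists of

- all of stages $0,\dots,j-1$,
- a proper, possibly empty, subset of stage $j$, and
- some number $u$ of documents from $C_G$, where $u=0$ if $j<\ell$.

The size $m$ of such a set satisfies
$$n_j/2\ \le\ m\ \le\ 2n_j+u\ \le\ 4n+u.\tag{6}$$
The seed is orderly with frontier $1$. We show that adding the next batch to an orderly set $S=S_t$ keeps it orderly.

**Step 1: the exact SVM.** Let $s_i$ be the sum of the labels of the reviewed documents in stage $i$, with $s_i=0$ if there is no such stage. For a group $G'$ in stage $i$, let $y_{G'}$ be the sum of the labels in $S\cap G'$. Define
$$z_{G'}=\gamma_iy_{G'}+\sum_{x\in S\cap C_{G'}}f^H(x),$$
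and let $\hat z_{G'}$ be the point of $[-\lambda m,\lambda m]$ nearest to $z_{G'}$. We claim that
$$\lambda m\,w^*=\sum_is_ib_i+\sum_{G'}\hat z_{G'}e_{G'}.\tag{7}$$

To see this, replace the losses of all guides and gateways by their linear parts, as in (F2). The objective then splits into one term on the span of the $a_i$ and one term for each coordinate $\xi=w\cdot e_{G'}$. The first term is minimized at $\sum_is_ib_i/(\lambda m)$. Multiplied by $m$, the term for $G'$ is
$$\tfrac12\lambda m\,\xi^2-\gamma_iy_{G'}\xi+P^+\max\{0,1-\xi\}+P^-\max\{0,1+\xi\},$$
where $P^\pm$ count the positive and negative documents in $S\cap C_{G'}$.

We have $y_{G'}=0$ unless $i\le j$. So (6) gives $|\gamma_iy_{G'}|\le D\sigma n_j\le2D\eta\lambda m\le\lambda m$. The term therefore increases for $\xi>1$ and decreases for $\xi<-1$. On $[-1,1]$ it equals $\frac12\lambda m\xi^2-z_{G'}\xi$ plus a constant. Its minimizer is $\hat z_{G'}/(\lambda m)$.

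At the resulting vector, each guide and gateway has a score of absolute value at most $64\eta+1/D\le1$. So (F2) proves (7).

**Step 2: comparing scores.** Let $\psi(x)=\lambda m\,w^*\cdot x$. By (7),
$$\psi(b_i)=32\sigma(s_{i-1}+2s_i+s_{i+1}),\qquad\psi(b_i+\gamma_ie_{G'})=\psi(b_i)+\gamma_i\hat z_{G'},\qquad\psi(e_{G'})=\hat z_{G'}.$$
By (F1), the vector used by the run is within distance $\eta$ of $w^*$. Hence
$$\psi(x)-\psi(x')>2\sigma m\quad\Longrightarrow\quad\text{the run ranks }x\text{ above }x'.\tag{8}$$

A group $G'\neq G$ in stage $i$ is entirely negative, and its cluster is unreviewed. So $-D\sigma n_i\le z_{G'}\le0$, with $z_{G'}=0$ if $i>j$.

For the group $G$, put $\rho=u+\gamma_\ell|S\cap G|$. Documents with the same embedding are reviewed in list order, so $S\cap G$ and $S\cap C_G$ are prefixes of their lists. Since $H$ is $\sigma n$-dense and $\gamma_\ell\le1$,
$$z_G\ge\rho/4-2\sigma n\qquad\text{and}\qquad|z_G|\le\rho.\tag{9}$$

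**Step 3: the case $\rho\ge D\sigma n$.** By (9), (6), and $96\sigma\le1/8$,
$$z_G\ \ge\ u/8+(D/8-2)\sigma n\ \ge\ 96\sigma(u+4n)\ \ge\ 96\sigma m.$$
Since $96\sigma\le\lambda$, we also have $\hat z_G\ge96\sigma m$. Every document outside $C_G$ has $\psi\le64\sigma m+\hat z_G/D$, which is less than $\hat z_G-2\sigma m$. At least $N$ documents of $C_G$ are unreviewed. By (8), the next batch lies in $C_G$. Since $\rho>0$ implies $j\ge\ell$, the new set is orderly.

**Step 4: the case $\rho<D\sigma n$.** Since $\gamma_\ell g_\ell=D\sigma n$, part of $G$ is unreviewed, so $j\le\ell$. Also $u\le n_j$, so $2\sigma m\le6\sigma n_j$ by (6).

By Step 2, the term $\gamma_i\hat z_{G'}$ of a gateway has absolute value at most $\sigma n_j$ in stage $j$, and it is zero in later stages. At most $1/16$ of each stage is negative, so
$$s_{j-1}\ge\tfrac7{16}n_j,\qquad s_j\ge-\tfrac1{16}n_j,\qquad s_i=0\ \text{ for }i>j.$$

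Call a document *remote* if it lies in a stage after $j+1$, or in a cluster other than $C_G$, or in $C_G$ when $j<\ell$. The scores satisfy:

- in stage $j$, $\psi\ge32\sigma(s_{j-1}+2s_j)-\sigma n_j$;
- in stage $j+1$, $\psi=32\sigma s_j$;
- on remote documents, $\psi\le0$.

Stage $j$ therefore exceeds stage $j+1$ by at least $11\sigma n_j$, and it exceeds the remote documents by at least $9\sigma n_j$. By (8), it is ranked above both.

If at least $N$ documents of stage $j$ are unreviewed, the next batch lies in stage $j$, together with $C_G$ when $j=\ell$. The new set is then orderly. This always applies when $j<\ell$, because then $u=0$, and both $m$ and the stage sizes are multiples of $N$.

Otherwise $j=\ell$, and fewer than $N\le n/32$ documents of stage $\ell$ remain. Then $s_\ell\ge n-N-n/8\ge n/2$. So stage $\ell+1$ has $\psi\ge16\sigma n$, and by (8) it is ranked above all remote documents. It has more than $N$ documents, so the batch neither exhausts it nor contains a remote document. The batch enters stage $\ell+1$ only if it finishes stage $\ell$. Again the new set is orderly.

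**Step 5: counting.** By induction, $S_T$ is orderly. Since $n\le NT/32$, (6) gives $u\ge NT-4n\ge\frac78NT$. The reviewed prefix of $C_G$ therefore contains at least
$$\frac{5u}8-\frac{\sigma n}2\ \ge\ \frac{35}{64}NT-\frac1{64}NT\ >\ \frac{NT}2$$
responsive documents. ∎
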